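# Unbiased Particle Filter Derivatives by Cancelling the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ścibior and Wood (2021) proved that a stop-gradient correction to resampling lets automatic differentiation produce unbiased gradients of expectations under the unnormalized posterior. We give a simpler, self-contained proof. Dividing each particle's unnormalized weight by the joint density of its lineage removes the model from the weight recursion. What remains is a random quadrature rule, constant in the parameters and exact on average. Differentiating the filter therefore amounts to applying this rule to the derivative of the integrand. The argument does not depend on the order of the derivative, so it also proves the extension to all orders that those authors conjectured.

## 1 Introduction

Fitting a state space model by gradient methods requires derivatives of integrals over latent trajectories. Particle filters estimate these integrals, but automatic differentiation (AD) does not see how the parameters influence resampling. The differentiable particle filter (DPF) of Ścibior and Wood (2021) restores this influence through a weight factor that evaluates to one. Their Theorem 1 states that, for expectations under the unnormalized posterior, the resulting gradient is unbiased with any number of particles.

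Their argument first solves a recursion in stop-gradient expressions to find what AD computes. It then carries the gradient through an induction on time. The induction can be replaced by the classical unbiasedness theorem for particle filters (Del Moral, 2004), but this moves the probabilistic work into the citation and leaves the AD calculation in place. We compare these routes in Section 5.

Here a single cancellation does both jobs. It shows that the filter's output is a linear combination of values of the integrand, with coefficients that AD treats as constants. It also exhibits those coefficients as reciprocal sampling rates, so taking an expectation is plain integration. The whole proof, given in Supplement A, consists of three displayed equations and invokes no theorem about particle filters.

In Section 4 we apply the same argument to learned proposals and to the marginal particle filter, and show why the higher-order statement needs a support assumption.

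## 2 Preliminaries

### 2.1 Particle filters

Fix observations $y_{1:T}$, with $T\ge1$, and a $\sigma$-finite measure $dx$ on the state space. We abbreviate the joint density of a path as

$$
\gamma_\theta(x_{0:t})=p_\theta(x_{0:t},y_{1:t})=p_\theta(x_0)\prod_{s=1}^t p_\theta(x_s,y_s\mid x_{s-1}).
$$

The filter is run at a parameter value $\theta_0$ with $N\ge1$ particles. Its proposal $q$ may depend on time and on the observations. Any dependence of $q$ on $\theta$ is stopped, with $\bot$ denoting stop-gradient.

> **Algorithm 1** (DPF; Ścibior and Wood, 2021).
>
> Draw $x_0^i\sim p_{\theta_0}(x_0)$. Set $\bar v_0^i=\frac1N\,p_\theta(x_0^i)/\bot(p_\theta(x_0^i))$ and $\hat Z_0=1$. For $t=1,\dots,T$:
>
> 1. If resampling, draw ancestors $a_t^{1:N}\sim R(\bot(\bar v_{t-1}^{1:N}))$ and put $n_t^j=N\bot(\bar v_{t-1}^j)$. Otherwise put $a_t^i=i$ and $n_t^j=1$.
> 2. For each $i$, writing $j=a_t^i$, draw $x_t^i\sim q(\cdot\mid x_{t-1}^j)$ and set
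> $$v_t^i=\frac{\bar v_{t-1}^j}{n_t^j}\,\frac{p_\theta(x_t^i,y_t\mid x_{t-1}^j)}{q(x_t^i\mid x_{t-1}^j)}.$$
> 3. Set $V_t=\sum_i v_t^i$, $\;\bar v_t^i=v_t^i/V_t$ and $\hat Z_t=\hat Z_{t-1}V_t$.

When the initial law is free of $\theta$, as in the original pseudocode, $\bar v_0^i$ is simply $1/N$. We write $\bar w_t^i$ and $\hat Z$ for the forward values of $\bar v_t^i$ and $\hat Z_T$, which are those of an ordinary particle filter. Lineages are defined by $\tilde x_0^i=x_0^i$ and $\tilde x_t^i=(\tilde x_{t-1}^{a_t^i},x_t^i)$.

For a measurable function $f_\theta$ of the path, the expectation under the unnormalized posterior and its estimate are

$$
J(\theta)=\int\gamma_\theta f_\theta\,dx_{0:T},\qquad
\hat J(\theta)=\hat Z_T\sum_{i=1}^N\bar v_T^i f_\theta(\tilde x_T^i).
$$

Let $D$ denote a partial derivative in $\theta$ of any order $k$, evaluated at $\theta_0$. Let $\mathcal F_{t-1}$ be the history through time $t-1$, including the decision whether to resample at time $t$. That decision may be adaptive. We assume the following.

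* **(A1) Unbiased resampling.** Given $\mathcal F_{t-1}$, the expected number of indices $i$ with $a_t^i=j$ is $n_t^j$.
* **(A2) Common support.** For $\theta$ near $\theta_0$, the set where $p_\theta(x_0)>0$ is fixed, and $p_\theta(x_t,y_t\mid x_{t-1})>0$ exactly when $q(x_t\mid x_{t-1})>0$.
* **(A3) Regularity.** The model densities and $f_\theta$ are $k$ times differentiable in $\theta$, the function $D(\gamma_\theta f_\theta)$ is integrable, and $DJ=\int D(\gamma_\theta f_\theta)\,dx_{0:T}$.

For $k=1$ these spell out the conditions of the original theorem. Its proof uses (A1), which multinomial, residual, stratified and systematic resampling all satisfy. Its background section assumes common support and nonzero likelihoods. Integrability and differentiation under the integral are used there implicitly.

By (A2), all weights are almost surely positive. We let $\int dx_0$ range over $\{p_{\theta_0}(x_0)>0\}$ and $\int dx_t$ over $\{q(x_t\mid x_{t-1})>0\}$. This does not change $J$, since $\gamma_\theta$ vanishes elsewhere.

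### 2.2 The stop-gradient operator

AD holds the sampled states, ancestors and resampling decisions fixed. It gives $\bot(E)$ the forward value of $E$ and zero derivatives, exactly as it would a constant. Replacing each $\bot(E)$ by that constant makes every quantity in Algorithm 1 an ordinary function of $\theta$. Repeated AD returns the derivatives of that function at $\theta_0$.

In particular, $n_t^j$ is constant in $\theta$, and the estimator computed by AD is $D\hat J$. This reading of stop-gradient appears in the discussion of Ścibior and Wood (2021) and is developed by Tan et al. (2024).

## 3 Method

This section states the identities and their consequences. Proofs follow in the supplement.

### 3.1 Estimating integrals

It helps to begin with importance sampling, where the estimate is

$$
\sum_{i=1}^N\frac{1}{Nq(x^i)}\,(\gamma_\theta f_\theta)(x^i).
$$

The usual convention groups $\gamma_\theta$ with $q$ to form a weight. If we group it with $f_\theta$ instead, the coefficients $1/(Nq(x^i))$ are constant and integrate any function correctly on average. Unbiasedness of every derivative is then immediate.

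The same grouping works for the DPF. Define

$$
c_t^i=\frac{\hat Z_t\bar v_t^i}{\gamma_\theta(\tilde x_t^i)},\qquad
I_t(g)=\sum_{i=1}^N c_t^i\,g(\tilde x_t^i),
\tag{1}
$$

so that $\hat J(\theta)=I_T(\gamma_\theta f_\theta)$. We prove that $c_t^i$ does not depend on $\theta$, and that

$$
\mathbb E[I_T(g)]=\int g\,dx_{0:T}
\tag{2}
$$

for every nonnegative or integrable $g$.

### 3.2 Estimating expectations

Since the coefficients are constant, AD computes

$$
D\hat J=\hat Z\sum_{i=1}^N\bar w_T^i\,\frac{D(\gamma_\theta f_\theta)}{\gamma_{\theta_0}}(\tilde x_T^i),
\tag{3}
$$

and by (2) its expectation is $DJ$. For first derivatives, the product rule turns this statement into

$$
\mathbb E\Big[\hat Z\sum_{i=1}^N\bar w_T^i\big(f_\theta\nabla\log\gamma_\theta+\nabla f_\theta\big)(\tilde x_T^i)\Big]
=\nabla\,\mathbb E_{x\sim p_\theta(\cdot\mid y_{1:T})}\big[p_\theta(y_{1:T})f_\theta(x)\big],
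\tag{4}
$$

with both sides evaluated at $\theta_0$. This is Theorem 1 of Ścibior and Wood (2021). Their notation omits $x_0$, and Supplement B covers the reading in which it is integrated out.

### 3.3 Estimating the score function

The other estimators associated with the DPF follow from (3) by ordinary calculus, with all quantities evaluated at $\theta_0$. Put

$$
s^i=\nabla\log\gamma_\theta(\tilde x_T^i),\qquad \bar s=\sum_i\bar w_T^is^i,\qquad \bar f=\sum_i\bar w_T^if_\theta(\tilde x_T^i).
$$

Taking $f_\theta=1$ gives $\hat J=\hat Z_T$, and hence

$$
\nabla\log\hat Z_T=\bar s,\qquad
\nabla^2\log\hat Z_T=\sum_i\bar w_T^i\big(\nabla^2\log\gamma_\theta(\tilde x_T^i)+s^i(s^i)^\top\big)-\bar s\,\bar s^\top .
$$

These are the score and Hessian estimators of Poyiadjis et al. (2011). For normalized posterior expectations, the quotient rule gives

$$
\nabla(\hat J/\hat Z_T)=\sum_i\bar w_T^i\big(\nabla f_\theta(\tilde x_T^i)+(f_\theta(\tilde x_T^i)-\bar f)\,s^i\big).
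$$

These three estimators involve division by $\hat Z$ and are generally biased.

## 4 Extensions

### 4.1 Reparameterizing the proposal

The proof uses neither the Markov property nor the normalization of the factors $p_\theta(x_t,y_t\mid x_{t-1})$. Suppose that $x_t=h_\phi(\epsilon_t,x_{t-1})$ has density $q_\phi$, where the noise $\epsilon_t$ has a fixed density $r$. Regard $\epsilon_t$ as the state, $r$ as the proposal, and

$$
r(\epsilon_t)\,\frac{p_\theta(x_t,y_t\mid x_{t-1})}{q_\phi(x_t\mid x_{t-1})}
$$

as the model factor. The weights are unchanged. Under (A1)–(A3) for this representation, the theorem therefore covers mixed derivatives in $(\theta,\phi)$.

### 4.2 Marginalizing the ancestors

The marginal particle filter (Klaas et al., 2005) sums over possible parents when computing a weight. Its stop-gradient version, called DPF2 by Ścibior and Wood, is again a quadrature rule with constant coefficients. Its nodes are the $N^{T+1}$ paths formed by choosing one particle at each time. Supplement B shows that, for functions of the final state, its derivatives of every order are unbiased.

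### 4.3 Higher-order derivatives

The case $k>1$ of our theorem is the conjecture in Section 4.3 of Ścibior and Wood (2021), under their support assumption. That assumption cannot simply be dropped.

To see this, take $T=2$ and a bootstrap filter with parameter-free dynamics in which $x_1$ is uniform on $\{0,1\}$. Let the first likelihood be $1$ at state $0$ and $\theta^2$ at state $1$. Let the second likelihood and $f_\theta$ equal $1$. Then $J(\theta)=(1+\theta^2)/2$, so $J''(0)=1$.

At $\theta_0=0$, resampling at time $2$ discards every particle in state $1$. If $K$ particles are in state $0$, the filter returns $\hat J(\theta)=K/N$, with the usual output of zero when $K=0$. Its second derivative is always zero.

## 5 Related Work

Ścibior and Wood (2021) solve a recursion for $v_t^i/\bot(v_t^i)$ in terms of lineage weights and ratios of normalizers. Their closed form is equivalent to the constancy of $c_t^i$, but their unbiasedness proof is a separate calculation. It passes through the one-step posterior and two auxiliary functions, and differentiates under an integral at each time step. Our proof uses one recursion for both purposes, introduces no posterior, and differentiates under an integral once.

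The shortest alternative we know has three stages: derive the estimator in (4) from the program, apply the classical unbiasedness theorem to $f_\theta\nabla\log\gamma_\theta+\nabla f_\theta$, and undo the logarithmic derivative. To be self-contained it must also prove the classical theorem. This is done by propagating test functions backwards through the model's weighted transition kernels (Del Moral, 2004; Webber, 2019, Theorem 2.4), or by constructing an extended target on the whole particle system (Andrieu et al., 2010; Naesseth et al., 2019).

The substitution (1) replaces the first and third stages and removes the model from the second, where the weighted kernels become $\int dx_t$. This is the simplification we claim. The identity (2) is equivalent to the classical theorem, and conditioning one generation at a time is the standard way to prove it.

Weighting by reciprocal sampling rates goes back to Horvitz and Thompson (1952), and Knuth (1975) multiplies such reciprocals along the branches of a tree. Chan and Lai (2013) use products of inverse resampling weights along lineages in their martingale analysis. Differentiating an integrand while freezing its sampler is called detached sampling in rendering (Zeltner et al., 2021). The same idea underlies the all-order estimators of Foerster et al. (2018).

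Le Gland (2007) and Svensson et al. (2018) reweight a filter run at one parameter to estimate the likelihood at another. Tan et al. (2024) connect this construction to the DPF. Arya et al. (2022) obtain unbiased particle filter gradients from a general theory of stochastic derivatives, and Lew et al. (2023) use the DPF estimator as a primitive in an AD system.

Cérou et al. (2026, Proposition 4.6) prove unbiasedness of higher derivatives of related reweighted variance estimators, for multinomial resampling and under boundedness assumptions. The all-order statement for the DPF can also be deduced from the closed form of Ścibior and Wood together with the classical theorem, so we regard it as a by-product of the proof.

## 6 Discussion

The stop-gradient correction divides each child's weight by its parent's expected number of children, and holds that number constant. The division cancels resampling in expectation. Holding the number constant leaves the integrand as the only thing to differentiate. No independence or exchangeability among particles is needed.

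The proof also shows that the interchange in (A3) cannot be weakened. Under the remaining assumptions, $\mathbb E[D\hat J]$ equals $\int D(\gamma_\theta f_\theta)\,dx_{0:T}$, so the interchange is equivalent to unbiasedness. The argument gives no control of variance, which depends on the genealogy of the particles.

---

# Supplementary Materials

## A Proofs

**Theorem 1.** *Assume (A1)–(A3). For every $N$ and $T$, the derivative $D\hat J$ computed by AD is given by (3), is integrable, and satisfies $\mathbb E[D\hat J]=DJ$.*

*Proof.* Let $c_t^i$ and $I_t$ be as in (1), and write $j=a_t^i$. Step 3 of Algorithm 1 gives $\hat Z_t\bar v_t^i=\hat Z_{t-1}v_t^i$. Substitute $v_t^i$ from step 2 and divide by $\gamma_\theta(\tilde x_t^i)=\gamma_\theta(\tilde x_{t-1}^j)\,p_\theta(x_t^i,y_t\mid x_{t-1}^j)$. The model cancels, leaving

$$
c_t^i=\frac{c_{t-1}^j}{n_t^j\,q(x_t^i\mid x_{t-1}^j)},\qquad
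c_0^i=\frac1{N\,p_{\theta_0}(x_0^i)}.
\tag{5}
$$

Thus no $c_t^i$ depends on $\theta$. Differentiating the finite sum $\hat J=I_T(\gamma_\theta f_\theta)$ gives $D\hat J=I_T(D(\gamma_\theta f_\theta))$, which is (3).

Now let $g\ge0$ be measurable. Given $\mathcal F_{t-1}$, particle $j$ has $n_t^j$ children on average, each drawn from $q(\cdot\mid x_{t-1}^j)$. These are the two factors in the denominator of (5), so

$$
\mathbb E[I_t(g)\mid\mathcal F_{t-1}]
=\sum_{j=1}^N n_t^j\int\frac{c_{t-1}^j\,g(\tilde x_{t-1}^j,x_t)}{n_t^j\,q(x_t\mid x_{t-1}^j)}\,q(x_t\mid x_{t-1}^j)\,dx_t
=I_{t-1}\Big(\int g\,dx_t\Big).
\tag{6}
$$

Likewise $\mathbb E[I_0(g)]=\int g\,dx_0$. Applying (6) for $t=T,\dots,1$ and using Tonelli's theorem proves (2) for $g\ge0$. For integrable $g$, splitting into positive and negative parts shows that $I_T(g)$ is integrable and that (2) still holds. Therefore, by (A3),

$$
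\mathbb E[D\hat J]=\mathbb E\big[I_T(D(\gamma_\theta f_\theta))\big]=\int D(\gamma_\theta f_\theta)\,dx_{0:T}=DJ.\qquad\blacksquare
$$

## B Additional derivations

### B.1 Integrating out the initial state

Suppose that $f_\theta$ depends only on $x_{1:T}$, and that $\gamma_\theta$ in (4) and (A3) is replaced by the marginal $p_\theta(x_{1:T},y_{1:T})$. Apply (2), coordinate by coordinate, to

$$
g(x_{0:T})=p_{\theta_0}(x_0\mid x_{1:T},y_{1:T})\;\nabla\big(p_\theta(x_{1:T},y_{1:T})f_\theta(x_{1:T})\big)\Big|_{\theta_0}.
$$

The conditional density is $\gamma_{\theta_0}$ divided by the marginal, so $I_T(g)$ is the estimator in this version of (4). It also integrates to one over $x_0$, so $\int g\,dx_{0:T}=\nabla J(\theta_0)$.

### B.2 The marginal particle filter

DPF2 keeps the initialization and step 3 of Algorithm 1. In place of steps 1 and 2, it draws each $x_t^i$ from the mixture $m_t$ and weights it as follows:

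$$
m_t(x)=\sum_j\bot(\bar v_{t-1}^j)\,q(x\mid x_{t-1}^j),\qquad
v_t^i=\frac{\sum_j\bar v_{t-1}^j\,p_\theta(x_t^i,y_t\mid x_{t-1}^j)}{N\,m_t(x_t^i)}.
$$

**Proposition 2.** *Assume (A2) and (A3), with $f_\theta$ a function of $x_T$. The DPF2 estimate $\hat J=\hat Z_T\sum_i\bar v_T^if_\theta(x_T^i)$ satisfies $\mathbb E[D\hat J]=DJ$.*

*Proof.* Put $m_0=p_{\theta_0}(x_0)$ and extend functions of paths by zero outside the support of $\gamma_{\theta_0}$. Define

$$
I_t'(g)=\sum_{b_0,\dots,b_t=1}^N\frac{g(x_0^{b_0},\dots,x_t^{b_t})}{\prod_{s=0}^tN\,m_s(x_s^{b_s})}.
$$

Multiplying the weight update by $\hat Z_{t-1}$ gives a linear recursion for $\hat Z_t\bar v_t^i$. Unrolling it yields $\hat J=I_T'(\gamma_\theta f_\theta)$. The coefficients of $I_T'$ are constant in $\theta$, so $D\hat J=I_T'(D(\gamma_\theta f_\theta))$.

All weights are positive, so $m_t$ is positive wherever any $q(\cdot\mid x_{t-1}^j)$ is. Given $\mathcal F_{t-1}$, each of the $N$ new particles has density $m_t$. Hence, for $g\ge0$,

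$$
\mathbb E[I_t'(g)\mid\mathcal F_{t-1}]=I_{t-1}'\Big(\int g\,dx_t\Big).
$$

This is (6) for $I'$. Since $I_0'=I_0$, the proof finishes as that of Theorem 1. $\blacksquare$

Unbiasedness of the undifferentiated likelihood estimate for this filter is known (Lai et al., 2022). The sum over all combinations of particles is the one used in tensor Monte Carlo (Aitchison, 2019).
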